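# Envelopes for elliptical multivariate linear regression without finite Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forzani and Su compared the standard, reduced rank, envelope and reduced rank envelope estimators under elliptical errors. They assumed finite Fisher information and an asymptotically normal maximum likelihood estimator. We replace these assumptions by a growth condition on two Hellinger moduli. The condition holds under finite information. For predictors with finite nonsingular covariance, it also holds for every bounded nonincreasing generator and for Pearson type II, Kotz and multivariate Laplace errors.

We take the generator, the rank and the envelope dimension as known, and the parameter as interior to a known compact set. In all four models, posterior means attain the exact local asymptotic minimax risk under quadratic loss, and the efficiency ordering persists. The variance formulas of Forzani and Su, evaluated at an effective information, bound this risk from above, and from below up to a constant factor. They are exact when the moduli are asymptotically quadratic. If the material and immaterial scale matrices share no eigenvalue, the envelope improves the rate of the error outside the envelope exactly when scale can be estimated faster than location.

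**Keywords:** envelopes; elliptical distributions; nonregular estimation; Pitman estimator; reduced rank regression

## 1 Introduction

Multivariate linear regression relates a response $Y\in\mathbb R^r$ to a predictor $X\in\mathbb R^p$ through

$$Y=\alpha+\beta X+\epsilon. \tag{1}$$

The estimation of $\beta$ can be improved by restricting its rank [1], by confining its columns to a reducing subspace of the error covariance matrix [4], or by doing both [3]. Forzani and Su [5] carried these models over to elliptical errors with a known generator. Their main result, Proposition 1, gives the asymptotic variances of the four maximum likelihood estimators (MLEs). It implies that the reduced rank envelope estimator is the most efficient of them.

That proposition needs finite Fisher information for location and scale, and it assumes that the standard MLE is asymptotically normal. These conditions exclude many familiar elliptical laws. The uniform distribution on an ellipsoid has infinite information. So does the multivariate Laplace distribution, whose likelihood is also unbounded. Later work that relaxes normality in envelope models, such as [10], [17] and [18], concerns $\sqrt n$ asymptotics. We know of no earlier efficiency theory for envelopes under infinite information.

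Nonregular estimation itself is well developed. Rates faster than $\sqrt n$ were studied by Woodroofe [16] and Smith [13]. Ibragimov and Has'minskii [7] showed that Bayes estimators remain efficient in such problems, and [2] and [6] treat regressions with discontinuous densities. The roles of the Pitman estimator [11] and of translation invariance are explained in [9]. Limit experiments for nonregular location families are studied in [8].

The goal of this paper is to extend Proposition 1 of [5] to generators with no smoothness and possibly infinite information. We borrow the method of posterior concentration from [7], the symmetry argument for equivariant estimators from [14], and the projection argument from [12]. The additional difficulty is that location and scale may now converge at unrelated rates, while the envelope ties them together on a curved parameter space. We show that the Hellinger distance separates into a location part and a scale part. We also construct coordinates in which the curvature is negligible at both rates.

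Section 2 defines the models and the assumptions, and Section 3 gives generators that satisfy them. Section 4 introduces the estimators. Section 5 states the asymptotic results, and Section 6 applies them to the examples. The proofs are collected under Technical details.

## 2 Models

Let $r\ge2$. We observe $n$ independent copies of $(X,Y)$ from (1). Given $X=x$, the error has density $|\Sigma|^{-1/2}g_x(\epsilon^T\Sigma^{-1}\epsilon)$, where $g_x$ is known. The law of $X$ does not depend on $\theta=(\alpha,\beta,\Sigma)$. Matrix norms are Frobenius norms.

The envelope $\mathcal E_\Sigma(\beta)$ is the span of $\beta,\Sigma\beta,\dots,\Sigma^{r-1}\beta$. Fix $1\le d\le\min(u,p)$ and $u\le r$. We consider four models $\mathcal M$:

- the standard model (std), with no constraint;
- reduced rank regression (RR), with $\operatorname{rank}\beta\le d$;
- the envelope model (E), with $\dim\mathcal E_\Sigma(\beta)\le u$;
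- the reduced rank envelope model (RE), with both constraints.

A point $\theta_0\in\mathcal M$ is *regular* if the constraints of $\mathcal M$ hold with equality. The model is then a smooth manifold near $\theta_0$. At $\theta_0$ we write

$$\beta=AB=\Gamma\xi,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T.$$

Here $A$ and $B^T$ have full column rank, $(\Gamma,\Gamma_0)$ is orthogonal, and $\Gamma$ spans the envelope.

For a positive definite $p\times p$ matrix $S$ and a number $M>0$, put $M_A=A(A^T\Sigma^{-1}A)^{-1}A^T$ and $M_B=B^T(BSB^T)^{-1}B$. Define

$$\begin{aligned}\mathcal V^{\mathcal M}(S,M)={}&\tfrac14S^{-1}\otimes\Gamma\Omega\Gamma^T-\tfrac14(S^{-1}-M_B)\otimes(\Gamma\Omega\Gamma^T-M_A)\\&+\tfrac14(\xi^T\otimes\Gamma_0)\big[\xi S\xi^T\otimes\Omega_0^{-1}+M(\Omega\otimes\Omega_0^{-1}+\Omega^{-1}\otimes\Omega_0-2I)\big]^{-1}(\xi\otimes\Gamma_0^T).\end{aligned}\tag{2}$$

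The second term is omitted when the rank is unconstrained. When the envelope is unconstrained, we set $\Gamma=I$ and $\Omega=\Sigma$ and omit the third term. These are the four variance formulas of [5].

Let $z=(1,X^T)^T$ and $\phi_x(y)=g_x(\|y\|^2)^{1/2}$. For $D\in\mathbb R^{r\times(p+1)}$ and $s\in\mathbb R$, define

$$h_L^2(D)=E\!\int\{\phi_X(y-Dz)-\phi_X(y)\}^2dy,\qquad \omega_S(s)=E\!\int\{e^{rs/2}\phi_X(e^sy)-\phi_X(y)\}^2dy.$$

Let $\omega_L(\delta)=h_L^2((\delta e_1,0))$, which corresponds to a shift of the intercept. The *location rate* $\delta_n$ and the *scale rate* $\tau_n$ are the smallest positive solutions of

$$n\,\omega_L(\delta_n)=1,\qquad n\,\omega_S(\tau_n)=1.$$

**Assumption 1.** There are $\kappa\in(0,2]$ and $C,\delta_0>0$ such that

$$h_L^2(D')\le C\Big(\frac{\|D'\|}{\|D\|}\Big)^{\kappa}h_L^2(D),\qquad \omega_S(s')\le C\Big(\frac{s'}{s}\Big)^{\kappa}\omega_S(s)$$

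whenever $0<\|D'\|\le\|D\|\le\delta_0$ and $0<s'\le s\le\delta_0$.

The next assumption is needed only for normal limits.

**Assumption 2.** There is a positive definite matrix $\Lambda$ such that, as $\delta\downarrow0$,

$$h_L^2(\delta D)/\omega_L(\delta)\to\operatorname{tr}(D\Lambda D^T),\qquad \omega_S(\lambda\delta)/\omega_S(\delta)\to\lambda^2$$

for all $D$ and all $\lambda>0$.

## 3 Examples

When $\phi_x$ has a weak gradient, the information quantities of [5] are

$$N_x=\int(\partial_1\phi_x)^2,\qquad M_x=\frac1{r(r+2)}\int(y^T\nabla\phi_x)^2.$$

**Proposition 1.**

(i) *Suppose that $E(N_Xzz^T)$ is finite and positive definite and that $E(M_X)<\infty$. Then Assumptions 1 and 2 hold.*

(ii) *Suppose that $g$ does not depend on $x$ and that $\Sigma_X=\operatorname{var}(X)$ is finite and positive definite. Then Assumption 1 holds in each of these cases:*

- *$g$ is bounded and nonincreasing;*
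- *each of $\omega_L,\omega_S$ is comparable near zero to a regularly varying function of positive index.*

*If both moduli are regularly varying of index two, then Assumption 2 holds with $\Lambda=E(zz^T)$.*

Under the design condition in (ii), every generator in the following table satisfies Assumption 1. None is covered by [5]. The rates are given up to constants.

| Error law | $\delta_n$ | $\tau_n$ |
|---|---|---|
| Pearson II, $g(t)\propto(1-t)_+^\nu$, $-1<\nu<1$ | $n^{-1/(1+\nu)}$ | $n^{-1/(1+\nu)}$ |
| Pearson II, $\nu=1$ | $(n\log n)^{-1/2}$ | $(n\log n)^{-1/2}$ |
| Kotz, $g(t)\propto t^{-\gamma/2}e^{-t/2}$, $r-2<\gamma<r$ | $n^{-1/(r-\gamma)}$ | $n^{-1/2}$ |
| Laplace, $r\ge3$ | $(n\log n)^{-1/2}$ | $n^{-1/2}$ |
| Smooth staircase, $0<\gamma<1$ | $n^{-1/2}$ | $n^{-1/(1+\gamma)}$ |

The Laplace law is $N(0,W\Sigma)$ mixed over a standard exponential $W$. The staircase law has

$$\phi(y)\propto\sum_{j\ge2}2^{-j(r+\gamma)/2}\chi(\|y\|-2^j),$$

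where $\chi$ is smooth and nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Its density is smooth, positive and unimodal.

## 4 Estimation

Since the MLE need not exist, we use posterior means. Let $\Pi$ be a prior on $\mathcal M$ whose support is a compact subset of $\{\Sigma>0\}$. We require that, near $\theta_0$, it has a positive continuous density with respect to surface measure on $\mathcal M$. For example, one can take normalized surface measure on the part of $\mathcal M$ inside a large compact set.

Let $\hat\theta_{\mathcal M}$ be the posterior mean and $\hat\beta_{\mathcal M}$ its slope component. Define

$$V_n^{\mathcal M}=E_{\theta_0}\{\operatorname{vec}(\hat\beta_{\mathcal M}-\beta)\operatorname{vec}^T(\hat\beta_{\mathcal M}-\beta)\}.$$

We write a parameter increment as $t=(D,H)$, where $D=(a,b)$ changes $(\alpha,\beta)$ and $H$ changes $\Sigma$. With $\Sigma$ taken at $\theta_0$, put $\bar D=\Sigma^{-1/2}D$ and $\bar H=\Sigma^{-1/2}H\Sigma^{-1/2}$. Let $\bar H^\circ$ be the traceless part of $\bar H$. The local norm and the local neighborhoods are

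$$\|t\|_n^2=\|\bar D\|^2/\delta_n^2+\|\bar H\|^2/\tau_n^2,\qquad \mathcal N_n(R)=\{\theta\in\mathcal M:\|\theta-\theta_0\|_n\le R\}.$$

Let $(\hat a,\hat b,\hat H)=\hat\theta_{\rm std}-\theta_0$. We define the *effective information* by

$$S_n=r\{4nE(\hat b^T\Sigma^{-1}\hat b)\}^{-1},\qquad M_n=\frac{(r-1)(r+2)}{4nE\|\bar{\hat H}^\circ\|^2}.$$

These quantities involve only the standard model.

## 5 Asymptotics

In this section $\theta_0$ is a regular point of each model mentioned, and the priors are as in Section 4. Matrix inequalities are in the Loewner order.

**Theorem 1.** *Under Assumption 1, the following hold in each of the four models.*

(a) *We have $V_n^{\mathcal M}=O(\delta_n^2)$. For every $R$, the mean squared error matrix of $\hat\beta_{\mathcal M}$ is $V_n^{\mathcal M}+o(\delta_n^2)$ uniformly on $\mathcal N_n(R)$.*

(b) *For any estimators $\tilde\beta_n$ and any $\ell\in\mathbb R^{rp}$,*

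$$\lim_{R\to\infty}\liminf_{n\to\infty}\ \delta_n^{-2}\Big[\sup_{\theta\in\mathcal N_n(R)}E_\theta\{\ell^T\operatorname{vec}(\tilde\beta_n-\beta)\}^2-\ell^TV_n^{\mathcal M}\ell\Big]\ge0.$$

(c) *We have $S_n\asymp(n\delta_n^2)^{-1}I$ and $M_n\asymp(n\tau_n^2)^{-1}$. For some $c>0$,*

$$\frac cn\mathcal V^{\mathcal M}(S_n,M_n)-o(\delta_n^2)\le V_n^{\mathcal M}\le\frac1n\mathcal V^{\mathcal M}(S_n,M_n)+o(\delta_n^2).$$

*The upper bound is an equality in the standard model.*

(d) *Up to terms $o(\delta_n^2)$,*

$$V_n^{\rm RE}\le V_n^{\rm RR}\le V_n^{\rm std},\qquad V_n^{\rm RE}\le V_n^{\rm E}\le V_n^{\rm std}.$$

Parts (a) and (b) say that $V_n^{\mathcal M}$ is the exact local asymptotic minimax covariance and that $\hat\beta_{\mathcal M}$ attains it. Part (c) shows that the gain over the standard estimator promised by (2) remains available under infinite information.

For the next result, partition $\Lambda$ according to $z=(1,X^T)^T$ and put

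$$S_n^*=\frac{\Lambda_{22}-\Lambda_{21}\Lambda_{11}^{-1}\Lambda_{12}}{n\delta_n^2},\qquad M_n^*=\frac{r^2/4+(n\tau_n^2)^{-1}}{r(r+2)}.$$

**Theorem 2.** *Under Assumptions 1 and 2, we have $S_n\sim S_n^*$, $M_n\sim M_n^*$ and*

$$V_n^{\mathcal M}=n^{-1}\mathcal V^{\mathcal M}(S_n^*,M_n^*)+o(\delta_n^2).$$

*Along any subsequence on which $\delta_n^{-2}V_n^{\mathcal M}\to V$, the vector $\delta_n^{-1}\operatorname{vec}(\hat\beta_{\mathcal M}-\beta)$ converges in distribution to $N(0,V)$.*

**Remark 1.** Under Proposition 1(i), $M_n^*\to E(M_X)$ and

$$S_n^*\to E(N_XXX^T)-E(N_XX)E(N_XX)^T/E(N_X).$$

Thus Theorem 2 gives the limit laws in Proposition 1 of [5], with no assumption on an MLE. The second term accounts for the unknown intercept. It does not appear in [5], and it vanishes when $X$ is centered with weights $N_X$.

We next compare the envelope with the rank constraint.

**Theorem 3.** *Suppose that Assumption 1 holds, that $u<r$, and that $\Omega$ and $\Omega_0$ have no common eigenvalue.*

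(a) *Fix $R>0$ and consider the loss $\|\Gamma_0^T(\tilde\beta-\beta)\|^2$, with $\Gamma_0$ taken at $\theta_0$. The minimax risk over $\mathcal N_n(R)$ has exact order $\min(\delta_n,\tau_n)^2$ in the models E and RE, and exact order $\delta_n^2$ in the models std and RR. The posterior means attain these orders.*

(b) *If $\tau_n=O(\delta_n)$, then $\liminf\delta_n^{-2}\operatorname{tr}(V_n^{\rm RR}-V_n^{\rm RE})>0$.*

**Remark 2.** As in Proposition 1 of [5], the generator and the dimensions are known. Our estimators are posterior means, and we make no claim about the MLE under infinite information. Without Assumption 2 we have no general closed form for $V_n^{\mathcal M}$. It is determined by the Pitman statistic in Lemma 5 and bounded by Theorem 1(c).

## 6 Examples revisited

We assume the design condition of Proposition 1(ii).

**Pearson type II errors with $\nu=1$.** Here $S_n^*\sim(r+2)(\log n)\Sigma_X/8$ and $M_n^*\sim(\log n)/8$. Hence

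$$\sqrt{n\log n}\,\operatorname{vec}(\hat\beta_{\mathcal M}-\beta)\xrightarrow{d}N\big(0,\ 8\,\mathcal V^{\mathcal M}((r+2)\Sigma_X,1)\big).$$

**Laplace errors with $r\ge3$.** Here $S_n^*\sim(r-2)(\log n)\Sigma_X/(4r)$, while $M_n^*$ is bounded. Hence

$$\sqrt{n\log n}\,\operatorname{vec}(\hat\beta_{\rm std}-\beta)\xrightarrow{d}N\Big(0,\ \frac r{r-2}\,\Sigma_X^{-1}\otimes\Sigma\Big).$$

The RE and RR estimators have the same limit law, whatever the sizes of $\Omega$ and $\Omega_0$. To first order, the envelope adds nothing to the rank constraint.

**Uniform errors.** Let $\nu=0$ and let $X$ be bounded. Take a Poisson process $(v_i,w_i,z_i)$ on $(0,\infty)\times\mathbb S^{r-1}\times\mathbb R^{p+1}$. Its intensity is the product of $r\,dv$, the uniform distribution on the sphere, and the law of $z$. Put

$$L(t)=e^{-\operatorname{tr}\bar H/2}\prod_i1\{v_i+w_i^T\bar Dz_i+w_i^T\bar Hw_i/2\ge0\}.$$

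With $\mathcal T$ the tangent space of $\mathcal M$ at $\theta_0$,

$$n(\hat\beta_{\mathcal M}-\beta)\xrightarrow{d}\int_{\mathcal T}b\,L(t)\,dt\Big/\int_{\mathcal T}L(t)\,dt,$$

and the second moments converge as well. The ratio is understood as an $L^2$ limit over expanding ellipsoids.

**Staircase errors.** Under the conditions of Theorem 3, the envelope estimators have error of order $n^{-1/(1+\gamma)}$ outside the envelope. In the standard and reduced rank models, the local minimax order is $n^{-1/2}$. The envelope therefore gains a power of $n$.

## Technical details

The letters $c$ and $C$ denote positive constants that do not depend on $n$. Let $h(\theta,\theta')$ be the $L^2$ distance between the root densities of one observation, and let $p_\theta$ be the density of the sample. We use

$$\|p_\theta-p_{\theta'}\|_1\le2\sqrt n\,h(\theta,\theta'),\qquad \int\sqrt{p_\theta p_{\theta'}}\le e^{-nh^2(\theta,\theta')/2}.\tag{3}$$

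### A.1 The Hellinger distance

Each $\omega\in\{\omega_L,\omega_S\}$ is continuous, even and positive away from zero. By invariance and the triangle inequality, $\sqrt\omega$ is subadditive. It follows that $\omega(s)\ge cs^2$ on $[0,1]$.

Let $\rho_n$ be the rate belonging to $\omega$. Subadditivity and Assumption 1 give

$$c\min(x^\kappa,x^2)\le n\omega(x\rho_n)\le C\max(x^\kappa,x^2)\quad\text{for }x\rho_n\le\delta_0.\tag{4}$$

Taking $x\rho_n=\delta_0$ yields

$$cn^{-1/\kappa}\le\rho_n\le Cn^{-1/2}.\tag{5}$$

Assumption 1 also gives $h_L^2(D)\asymp\omega_L(\|D\|)$ near zero.

**Lemma 1.** *For $\theta,\theta'$ in a fixed compact set and $x=\|\theta-\theta'\|_n$,*

$$c\min(x^\kappa,x^2)\le nh^2(\theta,\theta')\le C\max(x^\kappa,x^2).$$

*Proof.* An affine change of the response reduces the pair to $(0,I)$ and $(D,I+H)$. The norms of the increments change only by bounded factors. Write $h$ for the distance between these two points, and $h_S(H)$ for the distance when $D=0$.

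For $w$ uniform on the sphere, put

$$l(w)=\tfrac12\log\{w^T(I+H)^{-1}w\},\qquad m(w)=|I+H|^{-1/2}e^{-rl(w)}.$$

Then $Em=1$, and integration along rays gives

$$h_S^2(H)=E(\sqrt m-1)^2+E\{\sqrt m\,\omega_S(l)\}.\tag{6}$$

Suppose first that $D$ and $H$ are small. Then $l(w)=-w^THw/2+O(\|H\|^2)$. So $|l|\le C\|H\|$ everywhere, and $|l|\ge c\|H\|$ with probability at least $c$. The first term in (6) is $O(\|H\|^2)$. Therefore $h_S^2(H)\asymp\omega_S(\|H\|)$.

The triangle inequality gives $h\le h_L(D)+h_S(H)$. The reflection $y\mapsto-y$ shows that $(-D,I+H)$ is also at distance $h$ from $(0,I)$. Hence

$$h_L\{2(I+H)^{-1/2}D\}\le2h,$$

which implies $h_L(D)\le Ch$. It follows that $h_S(H)\le h+h_L(D)\le Ch$. We have shown that

$$h^2\asymp\omega_L(\|D\|)+\omega_S(\|H\|),$$

and (4) gives the claim for nearby pairs.

The parameter is identifiable. Indeed, the center of symmetry determines $Dz$, Assumption 1 excludes $Dz=0$ almost surely for $D\ne0$, and (6) is positive for $H\ne0$. By compactness, $h^2\asymp1$ for the remaining pairs. For these pairs (5) gives $c\sqrt n\le x\le Cn^{1/\kappa}$, and the claim follows. ∎

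### A.2 Local coordinates

Put $H_{11}=\Gamma^TH\Gamma$, $H_{01}=\Gamma_0^TH\Gamma$ and $H_{00}=\Gamma_0^TH\Gamma_0$. Let $\mathcal T$ consist of the increments satisfying

$$\Gamma^Tb=\zeta,\qquad\Gamma_0^Tb=K\xi,\qquad H_{01}=K\Omega-\Omega_0K\tag{7}$$

for some $K\in\mathbb R^{(r-u)\times u}$, with $a$, $H_{11}$ and $H_{00}$ free. Under a rank constraint, $\zeta$ ranges over the tangent space at $\xi$ of the matrices of rank $d$. Otherwise $\zeta$ is free. Without an envelope constraint, $\Gamma=I$ and there is no $K$. Let $k=\dim\mathcal T$.

**Lemma 2.** *A neighborhood of $\theta_0$ in $\mathcal M$ is the image of a neighborhood of zero in $\mathcal T$ under a smooth embedding*

$$\Psi(t)=\theta_0+t+(L_1(t)D,\ L_2(t)H).$$

*Here $L_1(t)$ and $L_2(t)$ are linear maps that depend smoothly on $t$ and vanish at $t=0$.*

*Proof.* Suppose $K\xi=0$ and $K\Omega=\Omega_0K$. Then $K\Omega^j\xi=0$ for all $j$. Regularity means that the matrices $\Omega^j\xi$ span $\mathbb R^u$, so $K=0$. Thus the matrix $K$ in (7) is a linear function of $t$.

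Consider a nearby point of $\mathcal M$, with increments $b'$ and $H'$. The matrix $(\beta,\Sigma\beta,\dots)$ has rank $u$ both there and at $\theta_0$. So the new envelope is $\operatorname{span}(\Gamma+\Gamma_0K)$ for a small $K$. This space contains the new slope and is invariant under the new scale matrix exactly when

$$\Gamma_0^Tb'=K(\xi+\Gamma^Tb'),\qquad H'_{01}-KH_{01}'^TK=K\Omega-\Omega_0K+KH'_{11}-H'_{00}K.\tag{8}$$

The rank constraint now concerns $\xi+\Gamma^Tb'$. Choose bases in which $\xi=\operatorname{diag}(\Delta,0)$ with $\Delta$ invertible. The constraint says that $\Gamma^Tb'$ equals a tangent matrix $\zeta$, which has $\zeta_{22}=0$, plus the lower right block $\zeta_{21}(\Delta+\zeta_{11})^{-1}\zeta_{12}$.

Define $\Psi(t)$ by this formula, by $H'_{11}=H_{11}$ and $H'_{00}=H_{00}$, and by solving (8) for $\Gamma_0^Tb'$ and $H'_{01}$. Every correction to $b$ contains a factor $\zeta$. Every correction to $H$ contains a block of $H$. In each case the remaining factor vanishes at $t=0$, which gives the stated form. The derivative of $\Psi$ at zero is the inclusion of $\mathcal T$, so $\Psi$ is locally an embedding. ∎

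Put $\varepsilon_n=\max(\delta_n,\tau_n)$. On a small enough chart, Lemma 2 gives $\|t\|_n\le2\|\Psi(t)-\theta_0\|_n$ and

$$\|\Psi(t)-\Psi(t')-(t-t')\|_n\le C\varepsilon_n(\|t\|_n+\|t'\|_n)\|t-t'\|_n.\tag{9}$$

This holds whatever the ratio $\delta_n/\tau_n$.

**Lemma 3.** *Let $Q(b,H)=4\operatorname{tr}(\Sigma^{-1}bSb^T)+2M\|\bar H\|^2$. Then*

$$\ell^T\mathcal V^{\mathcal M}(S,M)\ell=\sup\{(\ell^T\operatorname{vec}b)^2:t\in\mathcal T,\ Q(b,H)\le1\}.$$

*Proof.* In the coordinates (7), $Q$ is block diagonal in $\zeta$, $K$ and $(H_{11},H_{00})$. The block for $\operatorname{vec}K$ is four times the matrix in square brackets in (2). This gives the third term of (2).

The block for $\zeta$ is $\|\Omega^{-1/2}\zeta(4S)^{1/2}\|^2$. After this whitening, the rank constraint removes the part orthogonal to both the column space and the row space of the whitened $\xi$. This gives the first two terms. ∎

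### A.3 The posterior

We write $\hat\theta=\hat\theta_{\mathcal M}$, and $\Pi_n$ for the posterior.

**Lemma 4.** *There are $c,C>0$ such that, for every $R_0$ and all sufficiently large $n$,*

$$E_{\theta'}\Pi_n(\|\theta-\theta'\|_n>R)\le Ce^{-cR^\kappa}\qquad\text{for all }R\ge1,\ \theta'\in\mathcal N_n(R_0).$$

*Proof.* Let $v_n$ be the volume of $\{t\in\mathcal T:\|t\|_n\le1\}$. For $\eta\le1\le R$, we claim that

$$\Pi(\|\theta-\theta'\|_n\le\eta)\ge c\eta^kv_n,\qquad\Pi(\|\theta-\theta'\|_n\le R)\le CR^{2k/\kappa}v_n.$$

The first bound follows from (9). So does the second when $R\varepsilon_n$ is below a small constant. Otherwise $R\ge c\sqrt n$, and the second bound follows from $v_n\ge cn^{-k/\kappa}$.

Let $\mathcal A$ be the shell $R<\|\theta-\theta'\|_n\le2R$ in the support of $\Pi$. Let $\mathcal B$ be the ball of radius $\eta$ about $\theta'$. Write $p_{\mathcal A}$ and $p_{\mathcal B}$ for the prior averages of $p_\theta$ over these sets. Put

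$$W=\Pi(\mathcal A)/\Pi(\mathcal B)\le CR^{2k/\kappa}\eta^{-k}.$$

We have $\Pi_n(\mathcal A)\le\min(1,Wp_{\mathcal A}/p_{\mathcal B})$. Also $\|p_{\mathcal B}-p_{\theta'}\|_1\le C\eta^{\kappa/2}$, by (3) and Lemma 1. Therefore

$$E_{\theta'}\Pi_n(\mathcal A)\le C\eta^{\kappa/2}+\int\min(p_{\theta'},Wp_{\mathcal A}).$$

Partition $\mathcal A$ into $J\le C(R/\eta')^{k_0}$ cells of local diameter at most $\eta'$, where $k_0$ is the dimension of the standard model. Choose a point $\theta_j$ in each cell. Then $p_{\mathcal A}$ is within $C\eta'^{\kappa/2}$ in $L^1$ of a mixture $\sum\pi_jp_{\theta_j}$. Since $\min(x,\sum y_j)\le\sum\sqrt{xy_j}$, (3) and Lemma 1 give

$$E_{\theta'}\Pi_n(\mathcal A)\le C\eta^{\kappa/2}+CW\eta'^{\kappa/2}+\sqrt{WJ}\,e^{-cR^\kappa}.$$

Take $\eta=e^{-c'R^\kappa}$ with $c'$ small, and $\eta'=\eta^{1+2k/\kappa}$. Each term is then at most $Ce^{-c''R^\kappa}$. Summing over dyadic shells completes the proof. ∎

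In particular, all moments of $\|\hat\theta-\theta'\|_n$ are bounded uniformly on $\mathcal N_n(R_0)$. Define the local Pitman statistic

$$T_{n,R}(\theta)=\int t\,p_{\theta+t}\,dt\Big/\int p_{\theta+t}\,dt,$$

with both integrals over $\{t\in\mathcal T:\|t\|_n\le R\}$.

**Lemma 5.** *Let $\theta_n\in\mathcal N_n(R_0)$.*

(a) *We have $\lim_{R\to\infty}\limsup_nE_{\theta_n}\|\hat\theta-\theta_n-T_{n,R}(\theta_n)\|_n^2=0$.*

(b) *The error $\hat\theta-\theta_n$ under $\theta_n$ and the error $\hat\theta-\theta_0$ under $\theta_0$ can be coupled so that the expected squared $\|\cdot\|_n$ distance between them tends to zero.*

*Proof.* We begin with a stability property. Fix $R\ge1$. Suppose that $\pi_n(t)\to1$ and $\|\vartheta_n(t)-\theta_n-t\|_n\to0$, uniformly on $\|t\|_n\le R$. We claim that replacing $p_{\theta_n+t}$ by $\pi_n(t)p_{\vartheta_n(t)}$ changes $T_{n,R}(\theta_n)$ by $o(1)$, in mean square for $\|\cdot\|_n$. To see this, put

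$$m_n=v_n^{-1}\int p_{\theta_n+t}\,dt,\qquad e_n=v_n^{-1}\int|\pi_n(t)p_{\vartheta_n(t)}-p_{\theta_n+t}|\,dt.$$

The change is at most $2R\min(1,e_n/m_n)$. By (3) and Lemma 1, $\|e_n\|_1\to0$, so $e_n/p_{\theta_n}\to0$ in $P_{\theta_n}$-probability. Restricting the integral in $m_n$ to $\|t\|_n\le\eta$ gives

$$P_{\theta_n}(m_n<\eta^kp_{\theta_n}/2)\le C\eta^{\kappa/2}.$$

Hence $e_n/m_n\to0$ in probability, which proves the claim.

For (a), write $\theta_n=\Psi(t_n)$ and restrict the posterior to $\{\Psi(t_n+t):\|t\|_n\le R\}$. By (9), for large $n$ the omitted points are at distance at least $R/2$ from $\theta_n$. By Lemma 4, the effect of this restriction on the posterior mean vanishes in mean square as $R\to\infty$.

On the retained set, (9) gives $\|\Psi(t_n+t)-\theta_n-t\|_n\to0$ uniformly. The prior density in these coordinates converges uniformly to a positive constant. The stability property now gives (a).

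For (b), generate the data under $\theta_0$. Transform each response to

$$\alpha_n+\beta_nX+G_n(Y-\alpha-\beta X),\qquad G_n=\Sigma_n^{1/2}\Sigma^{-1/2}\to I.$$

The transformed data follow $\theta_n$. Up to a factor not depending on $t$, their likelihood at $\theta_n+t$ is the original likelihood at $\theta_0+t^*$, where

$$t^*=(G_n^{-1}D,\ G_n^{-1}HG_n^{-T}),\qquad\|t^*-t\|_n=o(1)\|t\|_n.\tag{10}$$

By the stability property, the two Pitman statistics differ by $o(1)$ in mean square. Apply (a) to both samples. ∎

### A.4 Proof of Theorem 1

**Part (a)** follows from Lemmas 4 and 5(b).

**Part (b).** For large $R$, let

$$\mathcal B=\{\Psi(t):\|t\|_n\le R/2\},\qquad\mathcal B'=\{\Psi(t):\|t\|_n\le R/2-\sqrt R\}.$$

For large $n$ we have $\mathcal B\subset\mathcal N_n(R)$, and $\Pi(\mathcal B')/\Pi(\mathcal B)\to(1-2/\sqrt R)^k$. The maximal risk of any estimator over $\mathcal B$ is at least the Bayes risk under $\Pi(\cdot\mid\mathcal B)$. This Bayes risk is attained by the restricted posterior mean $\hat\theta_{\mathcal B}$.

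If $\theta'\in\mathcal B'$, every point of $\mathcal M\setminus\mathcal B$ is at distance at least $\sqrt R/2$ from $\theta'$. Moreover,

$$\|\hat\theta-\hat\theta_{\mathcal B}\|_n^2\le\int_{\mathcal M\setminus\mathcal B}(\|\theta-\theta'\|_n+2R)^2\,d\Pi_n.$$

By Lemma 4, the expectation of the right side tends to zero as $R\to\infty$, uniformly on $\mathcal B'$ for large $n$. So, by part (a), the risk of $\hat\theta_{\mathcal B}$ on $\mathcal B'$ differs from $\ell^TV_n^{\mathcal M}\ell$ by an arbitrarily small multiple of $\delta_n^2$. Since $\mathcal B'$ carries nearly all the mass of $\mathcal B$, part (b) follows.

**Part (d).** Let $\mathcal M_1\subset\mathcal M_2$. Apply (b) in $\mathcal M_1$ to the estimator $\hat\beta_{\mathcal M_2}$, whose local risk is given by (a). This proves the inequality for each $\ell$. It holds uniformly over unit vectors $\ell$ because the matrices are $O(\delta_n^2)$.

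**Part (c).** By (3) and Lemma 1, there is $c_1>0$ such that $\int\min(p_\theta,p_{\theta_0})\ge1/2$ whenever $\|\theta-\theta_0\|_n\le c_1$. For such $\theta$, any estimator $\tilde\lambda$ of a real functional $\lambda$ satisfies

$$\max_{\theta'\in\{\theta_0,\theta\}}E_{\theta'}\{\tilde\lambda-\lambda(\theta')\}^2\ge\{\lambda(\theta)-\lambda(\theta_0)\}^2/8.\tag{11}$$

Take $\theta=\Psi(t)$, and use (9) and Lemma 5(b). For linear functionals $\lambda_n$ that are bounded with respect to $\|\cdot\|_n$, we obtain

$$E_{\theta_0}\lambda_n(\hat\theta-\theta_0)^2\ge c\sup\{\lambda_n(t)^2:t\in\mathcal T,\ \|t\|_n\le1\}-o(1).\tag{12}$$

In the standard model, (12) and Lemma 4 give the stated orders of $S_n$ and $M_n$. Let $Q_n$ be $n$ times the form in Lemma 3, evaluated at $(S_n,M_n)$. Then $Q_n$ is uniformly equivalent to $\|\cdot\|_n^2$ on the coordinates $(b,H)$. The lower bound in (c) follows from (12) and Lemma 3.

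For the upper bound, consider $T_{n,R}(\theta_0)$ in the standard model. Rotating the whitened errors shows that its law is invariant under

$$(\bar D,\bar H)\mapsto(O\bar D,\ O\bar HO^T)$$

for every orthogonal $O$. This has three consequences:

- The second moment matrix of the whitened slope has the form $C_0\otimes I_r$.
- The slope and scale components have zero cross moments, by taking $O=-I$.
- The second moment operator of $\bar H^\circ$ is scalar, since the action on traceless symmetric matrices is irreducible.

By Lemma 5(a), these properties hold asymptotically for $\hat\theta_{\rm std}-\theta_0$. By the definitions of $S_n$ and $M_n$, its slope and traceless scale components therefore have second moment operator $Q_n^{-1}$, up to $o(1)$ in the local norm. This proves the equality in the standard model.

Now drop the intercept, and let $P_n$ be the $Q_n$-orthogonal projection onto $\mathcal T$. Define $\tilde\beta_n$ as the slope of $\theta_0+P_n(\hat\theta_{\rm std}-\theta_0)$. It depends on $\theta_0$, which is permitted in (b).

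The maps $P_n$ are uniformly bounded in the local norm. By (9), each $\theta\in\mathcal N_n(R)$ is within $o(1)$ of $\theta_0+\mathcal T$. Hence $\tilde\beta_n-\beta(\theta)$ is the slope of $P_n(\hat\theta_{\rm std}-\theta)$, plus $o(\delta_n)$.

The trace direction $(b,H)=(0,\Sigma)$ belongs to $\mathcal T$, so it contributes nothing to this slope. By Lemmas 3 and 5(b), the mean squared error of $\tilde\beta_n$ is

$$n^{-1}\mathcal V^{\mathcal M}(S_n,M_n)+o(\delta_n^2)$$

uniformly on $\mathcal N_n(R)$. Part (b) gives the upper bound. ∎

### A.5 Proof of Theorem 2

Use the normalized coordinates $x=(\bar D/\delta_n,\bar H/\tau_n)$, and let $t_n(x)$ be the corresponding increment. It suffices to argue along subsequences. We may therefore assume that $n\tau_n^2$ converges and that the normalized tangent spaces converge.

Let $f_\theta$ be the density of one observation, write $f=f_{\theta_0}$, and put

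$$\psi_n(x)=\sqrt n\,\big(f_{\theta_0+t_n(x)}^{1/2}-f^{1/2}\big).$$

By Lemma 1 these maps into $L^2$ are locally equicontinuous. Along a further subsequence, $\|\psi_n(x)\|^2\to\Phi(x)$ locally uniformly. The transformation leading to (10) gives

$$\|\psi_n(x)-\psi_n(x')\|^2\to\Phi(x-x').\tag{13}$$

So $\Phi$ is continuous, even and conditionally negative definite. By the Lévy–Khintchine formula,

$$\Phi(x)=q(x)+\int\{1-\cos(x^Ty)\}\,\mu(dy),$$

where $q$ is a quadratic form and $\mu$ is a measure with no mass at zero.

Assumption 2 makes $\Phi$ quadratic on the location subspace. Together with (6), it also makes $\Phi$ quadratic on the scale subspace. Since

$$4\Phi(x)-\Phi(2x)=2\int\{1-\cos(x^Ty)\}^2\mu(dy)$$

vanishes on both subspaces, $\mu=0$. Reflection of the errors gives $\Phi(D,H)=\Phi(-D,H)$, so $q$ has no cross terms.

To identify $q$, expand (6) using

$$\sqrt m-1=\tfrac r4w^T\bar H^\circ w+O(\|\bar H\|^2),\qquad E(w^T\bar H^\circ w)^2=\frac{2\|\bar H^\circ\|^2}{r(r+2)}.$$

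We find that $4q(x)$ is the limit of $I_n(t_n(x))$, where

$$I_n(t)=4\delta_n^{-2}\operatorname{tr}(\bar D\Lambda\bar D^T)+2nM_n^*\|\bar H^\circ\|^2+\frac{(\operatorname{tr}\bar H)^2}{r^2\tau_n^2}.\tag{14}$$

Next we prove local asymptotic normality. By (13), the inner products of the $\psi_n(x)$ converge to the bilinear form of $q$. Hence

$$\psi_n(x)=\sum_jx_j\psi_{nj}+o(1)\quad\text{in }L^2,$$

where $\psi_{nj}=\psi_n(e_j)$ for an orthonormal basis $(e_j)$. The root densities at $\pm\lambda e_j$ are nonnegative. So, for each fixed $\lambda>0$,

$$\lambda|\psi_{nj}|\le\sqrt{nf}+\varrho_n,\qquad\|\varrho_n\|_2\to0.$$

Taking $\lambda=2/\eta$ gives

$$\int\psi_{nj}^2\,1\{|\psi_{nj}|>\eta\sqrt{nf}\}\to0\qquad\text{for every }\eta>0.$$

This is the Lindeberg condition. It also shows that the contribution of $\{f=0\}$ is negligible.

Let $U_i$ be the value of $\psi_n(x)/\sqrt{nf}$ at the $i$th observation. Then $nEU_1=-\|\psi_n(x)\|^2/2$. Also $\sum U_i^2\to q(x)$ and $\max|U_i|\to0$ in probability. Expanding $2\sum\log(1+U_i)$, as in the proof of [15, Theorem 7.2], gives

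$$\log(p_{\theta_0+t_n(x)}/p_{\theta_0})=x^T\Delta_n-2q(x)+o_P(1).$$

Here $\Delta_n$ is asymptotically centered normal with covariance form $4q$.

These likelihood ratios have mean at most one, and their limits have mean one. They are therefore uniformly integrable. On each event $\{\|\Delta_n\|\le C\}$, the approximation of the likelihood ratio thus holds in $L^1$ and can be integrated over bounded sets of $x$.

It follows that the normalized $T_{n,R}(\theta_0)$ converges in law to a truncated Gaussian posterior mean. Let $R\to\infty$ and apply Lemma 5(a). The normalized error of $\hat\theta$ is asymptotically centered normal, with covariance equal to the inverse of $4q$ on the limiting tangent space. Lemma 4 gives convergence of second moments.

Finally, the intercept and the direction $H=\Sigma$ are free in $\mathcal T$. Minimizing (14) over them leaves

$$4n\operatorname{tr}(\Sigma^{-1}bS_n^*b^T)+2nM_n^*\|\bar H^\circ\|^2.$$

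Lemma 3 identifies the slope covariance as $n^{-1}\mathcal V^{\mathcal M}(S_n^*,M_n^*)$. Applying the same convergence in the standard model gives $S_n\sim S_n^*$ and $M_n\sim M_n^*$. ∎

### A.6 Proof of Theorem 3

The eigenvalue condition makes $K\mapsto K\Omega-\Omega_0K$ invertible. So the matrix $K$ in (7) is a linear function $K(H)$ of $H$ alone.

**Part (a).** Put $\rho_n=\min(\delta_n,\tau_n)$. In the models E and RE, (8) gives

$$\|\Gamma_0^T\beta(\theta)\|\le C\rho_n\|\theta-\theta_0\|_n$$

on the chart. On the rest of the prior's support, $\|\theta-\theta_0\|_n\ge c\sqrt n$. There (5) gives the same bound with $\|\theta-\theta_0\|_n^{2/\kappa}$ in place of $\|\theta-\theta_0\|_n$. Lemma 4 now shows that the risk is $O(\rho_n^2)$ on $\mathcal N_n(R)$. The upper bounds for std and RR follow from Theorem 1(a).

For the lower bounds, fix $K_0$ with $K_0\xi\ne0$ and use (11). In E and RE, take $\theta=\Psi(t)$ with $K=c\rho_nK_0$ and all other free coordinates zero. In std and RR, keep $\alpha$ and $\Sigma$ fixed and take the slope $(\Gamma+c\delta_n\Gamma_0K_0)\xi$, which has rank $d$. For small $c$, these alternatives lie within local distance $\min(c_1,R)$ of $\theta_0$.

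**Part (b).** Choose vectors $e\ne0$ and $y$ with $\xi y\ne0$. Define

$$\lambda_1(t)=e^T\Gamma_0^Tby,\qquad\lambda_2(t)=e^TK(H)\xi y.$$

These functionals agree on the tangent space of RE. Let $s_1$ and $s_2$ be their second moments at $\hat\theta_{\rm RR}-\theta_0$. By (12) and Lemma 4, $s_1\asymp\delta_n^2$ and $s_2=O(\tau_n^2)=O(\delta_n^2)$.

The tangent space of RR is invariant under $(D,H)\mapsto(-D,H)$. Reflection of the errors and Lemma 5(a) then show that the cross moment of the two functionals is $o(\delta_n^2)$.

Estimate $\lambda_1(\theta-\theta_0)$ by

$$\frac{s_2\lambda_1+s_1\lambda_2}{s_1+s_2}\quad\text{evaluated at }\hat\theta_{\rm RR}-\theta_0.$$

By (9) and Lemma 5(b), its risk on local neighborhoods of RE is

$$s_1-\frac{s_1^2}{s_1+s_2}+o(\delta_n^2).$$

By Theorem 1(b), $V_n^{\rm RR}-V_n^{\rm RE}$ is at least $c\delta_n^2$ in the direction of $\lambda_1$. Theorem 1(d) converts this into the bound on the trace. ∎

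### A.7 Proposition 1 and the examples

**Proof of Proposition 1(i).** By Plancherel's identity,

$$\int\{\phi_x(y-v)-\phi_x(y)\}^2dy\le N_x\|v\|^2,$$

with asymptotic equality as $v\to0$. Dominated convergence gives $h_L^2(\delta D)/\delta^2\to E(N_X\|Dz\|^2)$. The convergence is uniform on $\|D\|=1$, since the functions $h_L(\delta\,\cdot)/\delta$ are uniformly Lipschitz.

The same argument in the logarithm of the radius gives

$$\omega_S(s)/s^2\to E\!\int(y^T\nabla\phi_X+r\phi_X/2)^2=r(r+2)E(M_X)-r^2/4.$$

This limit is positive because $\omega_S(s)\ge cs^2$. Both assumptions follow, and so does Remark 1.

**Proof of Proposition 1(ii).** Here $h_L^2(D)=E\omega_L(\|Dz\|)$. Suppose that $\omega_L$ satisfies the growth inequality in Assumption 1. Subadditivity then gives

$$\omega_L(\|Dz\|)\le C\|z\|^2\omega_L(\|D\|).$$

Also $\|Dz\|\asymp\|D\|$ with probability bounded away from zero, uniformly in $D$. Hence $h_L^2(D)\asymp\omega_L(\|D\|)$, and it suffices to check the two scalar moduli. For regularly varying functions, the growth inequality is Potter's bound. In the case of index two, dominated convergence gives $\Lambda=E(zz^T)$.

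Now let $g$ be bounded and nonincreasing. For $0<s\le1$,

$$J(s):=\int\{\phi(y)-\phi(e^sy)\}^2dy=(1-e^{-rs/2})^2+e^{-rs/2}\omega_S(s)\asymp\omega_S(s).$$

The function $J$ is nondecreasing. The square of a sum of nonnegative increments is at least the sum of their squares. So $J(js)\ge je^{-r}J(s)$ for integers $j\le1/s$. This proves the scale inequality with $\kappa=1$.

For location, put $\varphi(\rho)=g(\rho^2)^{1/2}$, extended by its supremum for $\rho\le0$. Let $0<\delta'\le\delta/4\le1/4$ and $j=\lfloor\delta/(4\delta')\rfloor$. On the cone $y_1\ge\|y\|/2$ we have $\|y+\delta e_1\|\ge\|y\|+\delta/2$. Splitting into $j$ increments gives

$$\omega_L(\delta)\ge c\int_0^\infty\{\varphi(\rho)-\varphi(\rho+\delta/2)\}^2\rho^{r-1}d\rho\ge cj\int_\delta^\infty\{\varphi(\rho)-\varphi(\rho+2\delta')\}^2\rho^{r-1}d\rho.$$

On the other hand,

$$\omega_L(\delta')\le C\int_{-\delta'}^\infty\{\varphi(\rho)-\varphi(\rho+2\delta')\}^2(\rho+\delta')^{r-1}d\rho.$$

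The range $\rho>\delta$ contributes at most $C\omega_L(\delta)/j$. By boundedness and monotonicity, the remaining range contributes at most $C\delta'\delta^{r-1}$. This is at most $C(\delta'/\delta)\omega_L(\delta)$, since $r\ge2$.

Thus $\omega_L(\delta')\le C(\delta'/\delta)\omega_L(\delta)$. The case $\delta/4<\delta'\le\delta$ follows from $\omega_L(\delta')\le16\omega_L(\delta'/4)$. ∎

**The rates in the table.** For the Pearson, Kotz and Laplace laws, split the integral defining $\omega_L(\delta)$ at distance $2\delta$ from the singular set. This set is the unit sphere for Pearson laws and the origin for the other two.

The near part is of the order of the probability of that region. The far part is at most $\delta^2\int(\partial_1\phi)^2$, with the integral taken over distances greater than $\delta$. This gives $\omega_L(\delta)\asymp\delta^{1+\nu}$ for Pearson laws with $\nu<1$, and $\omega_L(\delta)\asymp\delta^{r-\gamma}$ for Kotz laws.

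The same calculation with the radial derivative applies to $\omega_S$ for Pearson laws. The Kotz law has finite scale information by direct differentiation. The Laplace law has finite scale information because it is a normal scale mixture.

In the two logarithmic cases the near part is $O(\delta^2)$. A Taylor expansion at distances much larger than $\delta$ shows that the far part is asymptotic to its bound.

For Pearson errors with $\nu=1$, the density is $r(r+2)(1-\|y\|^2)_+/(2|\mathbb S^{r-1}|)$. We obtain

$$\omega_L(\delta)\sim\tfrac{r+2}4\delta^2\log(1/\delta),\qquad\omega_S(s)\sim\tfrac{r(r+2)}4s^2\log(1/s).$$

For Laplace errors, the mixture integral shows that the density is asymptotic at zero to $2\|y\|^{2-r}/\{(r-2)|\mathbb S^{r-1}|\}$. Its first two radial derivatives have the corresponding asymptotic forms. Hence

$$\omega_L(\delta)\sim\tfrac{r-2}{2r}\delta^2\log(1/\delta).$$

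These expansions give the values of $S_n^*$ and $M_n^*$ in Section 6. In the Laplace case $M_n^*/\|S_n^*\|\to0$, so the scale term in Lemma 3 becomes negligible. The tangent spaces of RE and RR have the same set of slopes $b$. The two limit laws therefore coincide.

For the staircase, $\int\|\nabla\phi\|^2\asymp\sum_j2^{-j(1+\gamma)}<\infty$, so $\delta_n\asymp n^{-1/2}$. For small $s$, the steps contribute to $J(s)$ on disjoint sets. Hence

$$\omega_S(s)\asymp\sum_j2^{-j(1+\gamma)}\min\{(s2^j)^2,\ s2^j\}\asymp s^{1+\gamma}.$$

**The uniform limit.** Both moduli are asymptotically linear, so $n\delta_n$ and $n\tau_n$ have positive finite limits. Let $\bar\epsilon_i=\Sigma^{-1/2}\epsilon_i$. The points

$$\big(n(1-\|\bar\epsilon_i\|),\ \bar\epsilon_i/\|\bar\epsilon_i\|,\ z_i\big)$$

converge to the Poisson process of Section 6.

The likelihood ratio at $\theta_0+t/n$ is $|I+\bar H/n|^{-n/2}$ times the indicator that every observation lies in its perturbed ellipsoid. For bounded $t$, only points with bounded first coordinate can violate this condition. Under a Skorokhod representation, a first order expansion of the ellipsoid shows that the ratio converges boundedly to $L(t)$ for almost every $t$.

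Therefore $nT_{n,R}(\theta_0)$ converges in law to the truncated ratio of integrals. Lemma 5(a) shows that these ratios are Cauchy in $L^2$ as $R\to\infty$, and that their limit is the limit law of $n(\hat\theta-\theta_0)$. Lemma 4 gives convergence of second moments.

## References

[1] Anderson, T. W. (1999). Asymptotic distribution of the reduced rank regression estimator under general conditions. *Ann. Statist.* **27**, 1141–1154.

[2] Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* **72**, 1445–1480.

[3] Cook, R. D., Forzani, L. and Zhang, X. (2015). Envelopes and reduced-rank regression. *Biometrika* **102**, 439–456.

[4] Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statist. Sinica* **20**, 927–1010.

[5] Forzani, L. and Su, Z. (2021). Envelopes for elliptical multivariate linear regression. *Statist. Sinica* **31**, 301–332.

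[6] Hirano, K. and Porter, J. R. (2003). Asymptotic efficiency in parametric structural models with parameter-dependent support. *Econometrica* **71**, 1307–1338.

[7] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. New York: Springer.

[8] Janssen, A. and Mason, D. M. (1990). *Non-Standard Rank Tests*. New York: Springer.

[9] Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. New York: Springer.

[10] Ma, L., Kang, H. and Liu, L. (2022). Semiparametric efficient dimension reduction in multivariate regression with an inner envelope. arXiv:2205.11573.

[11] Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* **30**, 391–421.

[12] Shapiro, A. (1986). Asymptotic theory of overparameterized structural models. *J. Amer. Statist. Assoc.* **81**, 142–149.

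[13] Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika* **72**, 67–90.

[14] Tyler, D. E. (1982). Radial estimates and the test for sphericity. *Biometrika* **69**, 429–436.

[15] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[16] Woodroofe, M. (1972). Maximum likelihood estimation of a translation parameter of a truncated distribution. *Ann. Math. Statist.* **43**, 113–122.

[17] Zhang, X. and Mai, Q. (2018). Model-free envelope dimension selection. *Electron. J. Statist.* **12**, 2193–2216.

[18] Zhou, L., Cook, R. D. and Zou, H. (2020). Enveloped Huber regression. arXiv:2011.00119.
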